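# Independent Thompson Sampling Fails on Slate Bandits: Nearly Linear Regret and an Exact Way to Share the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic slate bandits, where a learner fills $N$ slots and observes one binary reward for the whole slate. Marginal Posterior Sampling (MPS) runs Thompson sampling separately in each slot and credits the reward to all of them. It is competitive in experiments, but its regret has remained unknown. We prove that its expected regret is at least $T/\mathrm{polylog}(T)$ on **every** instance without ties, apart from one symmetric $2\times2$ family. This holds for every Beta prior and every constant inflation of the posterior variance, and a matching upper bound holds on an open set of instances. We also show that MPS can incur linear regret for $e^{\Omega(N)}$ rounds, with all success probabilities between $0.49$ and $0.76$. Finally, we give a different credit rule, `Slate-Credit`, under which each slot faces an exact stationary bandit problem. It lets arbitrary slot-level algorithms, including Thompson sampling, run side by side without communication. With standard algorithms it achieves $\tilde O(\sqrt T)$ regret with a $\kappa$-free leading term, and it needs neither a joint parameter estimate nor a diversity assumption.

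## 1 Introduction

Slate bandits model decisions assembled from several parts, such as the headline, image and button of a web page (Hill et al., 2017). The learner picks one item per slot and sees only whether the slate as a whole succeeded. There are exponentially many slates, so practical algorithms must work at the level of slots.

Goyal and Sinha (2025) do this by combining *local planning* with *global learning*: slots choose their items separately, but one model is fitted to all of them. The alternative is to make learning local too. In MPS (Dimakopoulou et al., 2019), each slot runs its own Thompson sampler and treats the slate's reward as its own. The same dynamics arise whenever separate Thompson sampling experiments run concurrently on the same users with the same success metric.

Goyal and Sinha found that MPS was the only baseline comparable to their best algorithm on fixed item sets, although it varied widely between runs. They left its analysis open. They also observed that existing conversions from slate-level to slot-level feedback are largely heuristic.

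There are good reasons to expect MPS to work. Each slot has a best item regardless of what the others do, so there are no local optima. The samplers also randomize independently. This leaves two questions. Does MPS have low regret? If not, can a single reward be shared so that slot-level algorithms keep their guarantees? We answer both for fixed item sets.

### 1.1 Our Contributions

1. **Nearly linear regret on essentially every instance.** With probability at least $(\log T)^{-O(1)}$, MPS plays the optimal slate only $O(\log\log T)$ times in $T$ rounds (Theorem 3.1). Adding a second slot therefore takes Thompson sampling from $O(\log T)$ regret to $T^{1-o(1)}$. On every $2\times2$ instance with unequal gaps, the regret is $T/(\log T)^{\Theta(1)}$.

2. **Exponential learning time.** There are instances with $N$ slots, $O(N)$ items in total and bounded logits on which MPS has regret $\Omega(T)$ until $T=e^{\Omega(N)}$ (Theorem 3.2).

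3. **Exact credit assignment.** `Slate-Credit` turns the shared reward into exact Bernoulli feedback for each slot. The slate's regret is bounded through the stand-alone guarantees of the slot-level algorithms, whatever they are (Theorem 4.1). With linear bandit algorithms in the slots, this gives the regret bound of Goyal and Sinha for fixed items, without global learning or their diversity assumption.

### 1.2 Related Work

Independent bandit learners have been studied in games. Hansen et al. (2021) show that UCB learners can synchronize their experiments and reach biased conclusions. For Thompson sampling, Xiong et al. (2024) prove convergence to equilibrium in two-player games under conditions on the payoffs. Our results concern regret, in games where the players have a common payoff and strictly dominant actions.

Three known weaknesses of Thompson sampling are related to ours. Fan and Glynn (2021) show that optimized bandit algorithms can neglect the best arm for $n$ rounds with probability polynomial in $1/n$. Our construction begins with such an episode and shows that a second slot exponentiates its length. Qin and Russo (2022) show that external changes in the reward level can mislead Thompson sampling. Here the environment is stationary, and the samplers create the changes themselves. Zhang and Combes (2021) prove exponential dependence on dimension under semi-bandit feedback. There the cause is under-exploration, and regret on a fixed instance remains logarithmic.

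On the positive side, Zimmert and Seldin (2018) obtain logarithmic regret for factored bandits with a purpose-built elimination method. Our reduction accepts any algorithm, and it combines three known ideas:

- unbiased estimation of a logarithm by inverse sampling (DeGroot, 1959);
- cancellation of nuisance terms by centered randomization (Spall, 1992; Greenewald et al., 2017; Krishnamurthy et al., 2018);
- comparison with the previous epoch's actions, as in the Doubler algorithm (Ailon et al., 2014).

## 2 Preliminaries

**Notations:** We write $[N]=\{1,\dots,N\}$ and $\mu(z)=1/(1+e^{-z})$. The harmonic numbers are $H_k=\sum_{j\le k}1/j$, with $H_0=0$. The letters $c,C$ denote positive constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

### 2.1 Slate Bandits

There are $N\ge2$ slots. Slot $i$ has a fixed item set $\mathcal X^i$ with $2\le|\mathcal X^i|\le K$. Items in different slots are regarded as different, and $D$ is the total number of items. In round $t$ the learner plays $\mathbf x_t=(x_t^1,\dots,x_t^N)$ and observes $y_t\sim\mathrm{Bernoulli}(p(\mathbf x_t))$. With $p^\star=\max_{\mathbf x}p(\mathbf x)$, the regret is
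$$R(T)=\mathbb E\sum_{t\le T}\big(p^\star-p(\mathbf x_t)\big).$$

**Logistic rewards:** Each item $a\in\mathcal X^i$ has an unknown score $\phi_i(a)$, and
$$p(\mathbf x)=\mu(z(\mathbf x)),\qquad z(\mathbf x)=\sum_i\phi_i(x^i),\qquad |z(\mathbf x)|\le S.$$
The model of Goyal and Sinha has $\phi_i(a)=a^\top\theta^i$ with $a\in\mathbb R^d$. We put
$$\Delta_i(a)=\max\phi_i-\phi_i(a),\qquad \dot\mu^\star=p^\star(1-p^\star),\qquad \kappa=\max_{\mathbf x}\frac1{p(\mathbf x)(1-p(\mathbf x))}.$$

**Assumption 2.1 (No ties).** Scores within each slot are distinct. If there are exactly two slots with two items each, their gaps are different.

**Remarks on Assumption 2.1:** The assumption excludes a set of score vectors of measure zero, and only Theorem 3.1 uses it. Under it, we write $g_i$ and $G_i$ for the smallest and largest positive gaps in slot $i$.

## 3 Marginal Posterior Sampling

**Algorithm 1: MPS** (Beta–Bernoulli form)

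1. **Inputs:** prior parameters $\alpha,\beta>0$ and scale $\lambda>0$.
2. Set $s_a=f_a=0$ for every item $a$.
3. In each round, draw independent *indices* $V_a\sim\mathrm{Beta}(\alpha+\lambda s_a,\ \beta+\lambda f_a)$.
4. In each slot, play the item with the largest index. Observe $y_t$.
5. For every played item $a$, add $y_t$ to $s_a$ and $1-y_t$ to $f_a$.

The standard version has $\alpha=\beta=\lambda=1$, and smaller $\lambda$ increases exploration. An item has $s_a+f_a$ *samples* and *empirical mean* $s_a/(s_a+f_a)$.

The following logistic instance shows what goes wrong.

| | slot 2 bad | slot 2 good |
|---|---|---|
| **slot 1 bad** | 0.3 | 0.4 |
| **slot 1 good** | 0.6 | 0.7 |

Suppose bad luck keeps MPS on (bad, good) for $n$ rounds. The good item of slot 2 then has $n$ samples with mean $0.4$. If both slots now switch, the bad item of slot 2 shares the credit for slot 1's improvement and records a mean of $0.6$. Slot 2 will not retry its good item for $e^{\Omega(n)}$ rounds, so $n=O(\log T)$ spoils the whole horizon. The main work is to show that the delay and the joint switch together have probability $n^{-O(1)}$.

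**Theorem 3.1 (Regret of MPS).** Fix $\alpha,\beta,\lambda>0$ and an instance satisfying Assumption 2.1. There are constants $c,C>0$ such that the following hold for all sufficiently large $T$.

1. With probability at least $(\log T)^{-C}$, MPS plays the optimal slate in at most $C\log\log T$ of the first $T$ rounds. Consequently,
$$R(T)\ge \frac{T}{(\log T)^{C+1}}.$$
2. If $N=2$ and $g_1>G_2$, then $R(T)\le T/(\log T)^c$.

**Remark:** The proof, in Appendix B, uses only the ordering of the success probabilities. It therefore applies to every strictly increasing link with values in $(0,1)$, including additive rewards. The heavy tail in part 1 is consistent with the variation between runs reported by Goyal and Sinha.

Theorem 3.1 fixes the instance and lets $T$ grow. The next result lets $N$ grow and has no logarithmic loss.

**Theorem 3.2 (Learning time of MPS).** There is an absolute constant $c>0$ such that, for every sufficiently large $N$, some logistic instance has the following properties. One slot has at most $N$ items, the other $N-1$ slots have two items, all success probabilities lie in $[0.49,0.76]$, and standard MPS satisfies
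$$R(T)\ge cT\qquad\text{for all }2N\le T\le e^{cN}.$$

In this instance the large slot finds its best item while the small slots are still undecided. The resulting rise in reward is credited to whichever items happen to lead, which turns a chance lead into a lasting one. Appendix C gives the proof.

## 4 `Slate-Credit`

MPS fails because it compares items using rewards collected while the other slots behaved differently. Algorithm 2 removes the other slots from the comparison. Each slot runs it separately.

**Algorithm 2: `Slate-Credit`** (slot $i$)

1. **Inputs:** $T$, $S$ and a bandit algorithm $\mathcal A_i$ on $\mathcal X^i$. Set $B=3+S+\log T$.
2. For epochs $e=0,1,\dots$, start a fresh copy of $\mathcal A_i$ with horizon $2^e$. Repeat Steps 3–6, which form one *block*, $2^e$ times.
3. Obtain a proposal $a$ from $\mathcal A_i$. Draw a reference $a'$ uniformly from the list of proposals of epoch $e-1$. If $e=0$, take $a'=a$.
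4. Draw a uniform sign $\sigma$. Hold $a$ if $\sigma=+1$, and $a'$ otherwise, until both a reward $0$ and a reward $1$ have occurred.
5. If this took $k+1$ rounds, set $Z=H_k$ when the first reward was $1$, and $Z=-H_k$ otherwise.
6. Give $\mathcal A_i$ a Bernoulli reward with mean $\frac12+\frac{\sigma Z}{2B}$.

Block boundaries depend only on the shared rewards, so the slots stay synchronized without messages. *Step 5* gives an unbiased estimate of the slate's logit. The sign in *Step 6* cancels the scores of the other slots. *Step 3* keeps the reference distribution fixed within an epoch, and makes references as good on average as the previous epoch's proposals.

As a result, each copy of $\mathcal A_i$ faces exactly a stationary Bernoulli bandit with means
$$\frac12+\frac{\phi_i(a)-b}{4B},\qquad a\in\mathcal X^i,\tag{1}$$
for some offset $b\in[\min\phi_i,\max\phi_i]$. Suppose that, when $\mathcal A_i$ runs alone on (1) with any such $b$ and any horizon $n\le T$, its actions $a_k$ satisfy
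$$\mathbb E\sum_{k\le n}\Delta_i(a_k)\le R_i,\qquad \mathbb E\sum_{k\le n}\Delta_i(a_k)^2\le Q_i.$$

**Theorem 4.1 (Regret of `Slate-Credit`).** Let $J=1+\log_2T$ and $U=\sum_i\sqrt{2JQ_i}$. For arbitrary algorithms $\mathcal A_1,\dots,\mathcal A_N$,
$$R(T)\le\min\Big\{\,2J\kappa\sum_iR_i,\quad 2U\sqrt{1+2\dot\mu^\star T}+3\kappa U^2\Big\}.$$

**Corollary 4.2.** Let $S\ge1$.

1. With standard Thompson sampling in each slot, $R(T)=O(\log^4T)$ on every fixed instance. Uniformly over instances,
$$R(T)=\tilde O\big(SN\sqrt{K\dot\mu^\star T}+S^2\kappa N^2K\big).$$
2. Suppose $\phi_i(a)=a^\top\theta^i$ with $\|a\|_2\le1$ and $\|\theta^i\|_2\le S$. With OFUL in each slot,
$$R(T)=\tilde O\big(SNd\sqrt{\dot\mu^\star T}+S^2\kappa N^2d^2\big).$$

**Remark:** Both results are proved in Appendix D. Each block takes one step of each $\mathcal A_i$, so the running time is linear in $N$. On the instance of Theorem 3.2, Thompson sampling gives $U=\tilde O(N)$. The same samplers that need $e^{\Omega(N)}$ rounds under MPS then reach any fixed average regret in $\tilde O(N^2)$ rounds.

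## 5 Conclusions

Giving a shared reward directly to independent Thompson samplers causes nearly linear regret, even when every slot has a dominant item. For fixed items, however, global learning is unnecessary: a different credit rule lets any slot-level algorithms be combined. Our lower bounds are asymptotic, and we have not optimized their constants or run experiments. We leave open the equal-gap $2\times2$ case and upper bounds for MPS on general instances. `Slate-Credit` repeats slates, so it does not cover item sets that change every round.

## A General Results

**Claim A.1.** Let $V$ be the index of an item with $s$ successes and $f$ failures, and let $k=s+f$. Constants may depend on $\alpha,\beta,\lambda$, on $q$ in part 3, and on $K$ in part 4.

1. $V$ is stochastically increasing in $s$ and decreasing in $f$.
2. For $k\ge1$, $\mathbb P(|V-s/k|\ge\varepsilon)\le Ce^{-ck\varepsilon^2}$.
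3. Fix $q\in(0,1)$. Both $\mathbb P(V>q)$ and $\mathbb P(V<q)$ are at least $e^{-C(k+1)}$. The map $x\mapsto\log\mathbb P(V>x)$ is $C(k+1)$-Lipschitz on a fixed neighborhood of $q$.
4. If $s=0$ and $j\le f\le K(j+1)$ for an integer $j\ge0$, then $V$ falls on each side of $1/(j+2)$ with probability at least $c$.
5. For standard MPS, $\mathbb P(V>x)=\mathbb P(\mathrm{Bin}(k+1,x)\le s)$. Moreover,
$$\mathbb P(V>\tfrac12)\ge c\exp\Big(-\frac{C(k/2-s)_+^2}{k+1}\Big),$$
and the same bound with $f$ in place of $s$ holds for $\mathbb P(V<\frac12)$.

*Proof.* Part 1 follows from monotone likelihood ratios. For part 2, $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017), and $|\mathbb EV-s/k|\le C/k$.

For part 3, the density $\pi$ of $V$ satisfies $\pi\ge e^{-C(k+1)}$ and $|(\log\pi)'|\le C(k+1)$ on $[q/2,(1+q)/2]$. The first bound gives the two tail estimates. The second gives $\mathbb P(V>x)\ge c\pi(x)/(k+1)$ near $q$, which is the Lipschitz claim.

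For part 4, $\lambda fV$ converges in law to $\mathrm{Gamma}(\alpha)$ as $f\to\infty$. This handles large $j$, and only finitely many other cases remain. Part 5 is the Beta–binomial identity together with the standard lower bound on a fair binomial tail. ∎

**Claim A.2.**

1. The probability that a given item is played $k$ times, and that $|\sum(y_t-p(\mathbf x_t))|\ge w$ over its first $k$ plays, is at most $2e^{-2w^2/k}$. The same holds when $y_t$ is centered at its conditional mean given the past and that item.
2. Let $X_t$ be adapted indicators with conditional means $m_t$. With probability at least $1-2e^{-w}$, all partial sums satisfy
$$\tfrac12\sum m_t-w\le\sum X_t\le2\sum m_t+w.$$

*Proof.* Part 1 is the Azuma–Hoeffding inequality. For part 2, apply Ville's inequality to the supermartingales $\exp(\sum X_t-2\sum m_t)$ and $\exp(\frac12\sum m_t-\sum X_t)$. ∎

## B Regret Analysis for MPS on a Fixed Instance

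In this appendix, constants depend on the instance and on $\alpha,\beta,\lambda$, and $T$ is large.

Call a slot $j$ and two slates $\mathbf u,\mathbf v$ a *trap* if:

- $\mathbf u$ and $\mathbf v$ share no item;
- $p(\mathbf u)<p(\mathbf v)<p^\star$;
- $\mathbf v$ is the unique best slate among those that avoid the item $u^j$.

Lemma B.1 provides a trap. Write $q=p(\mathbf u)$ and $r=p(\mathbf v)$. Choose $0<\delta\le q/4$ such that $q\le r-6\delta$, and such that $p(\mathbf x)\le r-6\delta$ for every $\mathbf x\ne\mathbf v$ avoiding $u^j$. Set
$$\ell=\lceil C_1\log T\rceil,\qquad n=\lceil D\ell/\delta\rceil,\qquad h=\lceil C_1\log n\rceil,$$
so that $h\le\ell\le n$. By Claim A.1(2), we can choose $C_1$ so that an index differs from its empirical mean by $\delta$ or more with probability $O(T^{-3})$ after $\ell$ samples, and $O(n^{-3})$ after $h$ samples.

Call a state of MPS *locked* if:

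- every item has at least $h$ samples, and $u^j$ has at least $n$;
- every item of $\mathbf v$ has empirical mean at least $r$;
- every other item has empirical mean at most $r-5\delta$.

**Proof of Theorem 3.1(1).** By Lemma B.2, with probability at least $n^{-C}$, MPS reaches a locked state having played $\mathbf u$ in all but $O(h)$ rounds. By the strong Markov property and Lemma B.3, it then avoids $u^j$ for $T$ further rounds with probability at least $1/2$. On this event, all but $O(h)$ of the first $T$ slates have mean at most $r<p^\star$. Since $n=O(\log T)$ and $h=O(\log\log T)$, the result follows. ∎

**Proof of Theorem 3.1(2).** Let $n_0=\lceil\varepsilon\log T\rceil$ for a small constant $\varepsilon$, and let $a^\star$ be the best item of slot 1. Since $g_1>G_2$, every slate containing $a^\star$ beats every slate without it by a fixed margin.

By Lemma B.4 and Claim A.2(1), the following holds outside an event of probability $n_0^{-c}$. After round $n_0$, all items have at least $c\log n_0$ samples, and $a^\star$ always leads its slot's empirical means by a fixed margin. By Claim A.1(2), slot 1 then errs with conditional probability at most $n_0^{-c}$ in each later round.

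The slots choose independently given the past. So in those rounds, each item $a$ of slot 2 has conditional success probability within $n_0^{-c}$ of $p(a^\star,a)$.

By Lemma B.4, with probability at least $1-T^{-c}$, every item has at least $c'\log T$ samples after $\sqrt T$ rounds, where $c'$ does not depend on $\varepsilon$. At most $n_0$ of these samples come from the first $n_0$ rounds. For small $\varepsilon$, Claim A.2(1) therefore shows that the best item of slot 2 leads by a fixed margin from then on, except with probability $T^{-c}$. Slot 2 then errs with conditional probability at most $T^{-c}$ per round. Altogether, $R(T)\le\sqrt T+O(Tn_0^{-c})$. ∎

### B.1 Supporting Lemmas for Theorem 3.1

**Lemma B.1.** Under Assumption 2.1, a trap exists.

*Proof.* We first find $j$ with $g_j<\sum_{i\ne j}G_i$. If $N\ge3$, take $j$ minimizing $g_j$. If $N=2$ and neither slot works, then $g_1\ge G_2\ge g_2\ge G_1\ge g_1$, which is the excluded case.

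Let $\mathbf u$ use the best item in slot $j$ and the worst item elsewhere. Let $\mathbf v$ use the second-best item in slot $j$ and the best item elsewhere. All three conditions hold. ∎

**Lemma B.2.** With probability at least $n^{-C}$, MPS reaches a locked state after finitely many rounds, in all but $O(h)$ of which it plays $\mathbf u$.

*Proof.* We prescribe three phases.

*Phase 1: an unlucky start.* Run $h$ cycles of $K$ rounds, all with reward $0$. In each cycle, slot $i$ plays every item other than $u^i$ once, and plays $u^i$ in the remaining rounds. Then play $\mathbf u$ for $Kh$ rounds with reward $1$.

By Claim A.1(1) and (4), each prescribed round has conditional probability at least $c$. The phase thus has probability at least $e^{-Ch}$. At its end, each $u^i$ has $Kh$ successes and at most $Kh$ failures. Every other item has no successes and $h$ failures.

*Phase 2: a long run on $\mathbf u$.* Generate the rewards of $\mathbf u$ in Phases 2 and 3 from an i.i.d. $\mathrm{Bernoulli}(q)$ sequence $(\xi_k)$. By Hoeffding's inequality, with probability at least $1/2$,
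$$\Big|\sum_{k\le t}\xi_k-qt\Big|\le Ct^{2/3}\quad\text{for all }t\ge1.\tag{2}$$
Condition on any such sequence, and require that $\mathbf u$ is played for $n$ rounds.

During these rounds each $u^i$ has empirical mean at least $q/2$, because for large $h$ and all $t$,
$$Kh+qt-Ct^{2/3}\ge\tfrac q2(2Kh+t).$$
All other empirical means are zero. Another slate can be played only if some index deviates by $\delta$ or more. The phase therefore succeeds with probability $1-O(n^{-2})$.

*Phase 3: a joint switch.* Let $\rho_s$ be the probability that an item with $s$ successes and $h$ failures has index above $q$. It increases with $s$. Choose $M=O(h)$ with $M/(M+h)\ge r$. Claim A.1 gives
$$e^{-Ch}\le\rho_0=o(1),\qquad\rho_M=1-o(1).$$
Let $m<M$ be the largest $s$ with $\rho_s\le1/(8D)$. We require the following.

- **(a)** For $s=0,\dots,m-1$, and within this for $i=1,\dots,N$, wait for the next slate different from $\mathbf u$. It must be $\mathbf u$ with $u^i$ replaced by $v^i$, and its reward must be $1$.
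- **(b)** Then, for $s=m,\dots,M-1$, the next slate must be $\mathbf v$, with reward $1$.

Throughout this phase, each $u^i$ has at least $n$ samples, all but $O(h)$ of which come from $(\xi_k)$. By (2), its empirical mean is $q+O(n^{-1/3})$. Put $\varepsilon=n^{-1/4}$. The index of $u^i$ lies in $[q-\varepsilon,q+\varepsilon]$ except with probability $Ce^{-c\sqrt n}=o(\rho_0)$.

Every other item has $h$ failures and some number $s'\le M$ of successes. By Claim A.1(3), for either choice of sign its index exceeds $q\pm\varepsilon$ with probability $(1+o(1))\rho_{s'}$.

Consider any round of step $(s,i)$ in (a). Items outside $\mathbf u$ have at most $s+1\le m$ successes. So, except with probability $2D\rho_{s+1}\le1/4$, all indices of $\mathbf u$ lie within $\varepsilon$ of $q$ and all other indices lie below $q-\varepsilon$. In particular, a slate other than $\mathbf u$ has probability at most $2D\rho_{s+1}$.

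The required slate is played if the index of $v^i$ exceeds $q+\varepsilon$ and all remaining indices behave as just described. By independence, this has probability at least $\rho_s/4$.

Both bounds hold in every round of the wait. Hence the wait ends almost surely, and it ends with the required slate with probability at least $\rho_s/(8D\rho_{s+1})$.

In (b), step $s$ plays $\mathbf v$ with probability at least $\frac12(\rho_s/2)^N$, which is bounded below by a constant when $s>m$. Each required reward also has constant probability. The product of all these bounds telescopes, so Phase 3 has probability at least
$$c^M\Big(\rho_m\prod_{s<m}\frac{\rho_s}{\rho_{s+1}}\Big)^N=c^M\rho_0^N\ge e^{-Ch}.$$

At the end, each $v^i$ has empirical mean $M/(M+h)\ge r$. Each $u^i$ has at least $n$ samples and empirical mean $q+o(1)$. All other empirical means are zero. The state is locked, and the total probability is at least $e^{-Ch}\ge n^{-C'}$. ∎

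**Lemma B.3.** From a locked state, MPS avoids $u^j$ for the next $T$ rounds with probability $1-o(1)$.

*Proof.* Count rounds and *new* plays from the locked state. By the choice of $C_1$, Claim A.2(1) and union bounds, the following hold with probability $1-o(1)$.

- In the first $n$ rounds, every index is within $\delta$ of its empirical mean.
- In the first $T$ rounds, the same holds for every item with at least $\ell$ samples.
- For every item and every $k$, its first $k$ new plays satisfy $|\sum(y_t-p(\mathbf x_t))|\le\delta\max(k,h)$.

We show by induction that $\mathbf v$ is played in the first $n$ rounds, that $u^j$ is never played, and that no item outside $\mathbf v$ gets more than $\ell$ new plays. Assume this up to the current round.

Suppose $v^i$ has $k$ new plays. If any slate other than $\mathbf v$ has occurred, then $k\ge n$, and there have been at most $D\ell\le\delta k$ such rounds. In either case $v^i$ has empirical mean at least $r-2\delta$, and its index is at least $r-3\delta$.

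An item outside $\mathbf v$ with no new plays has empirical mean at most $r-5\delta$. The same is true after exactly $\ell$ new plays, because each of those slates had mean at most $r-6\delta$.

In the first $n$ rounds, all items outside $\mathbf v$ thus have index at most $r-4\delta$, and $\mathbf v$ is played. In later rounds, this index bound still applies to $u^j$ and to every item outside $\mathbf v$ with $\ell$ new plays. None of them is played, which completes the induction. ∎

**Lemma B.4.** For large $t$, with probability at least $1-t^{-c}$, every item has at least $c\log t$ samples after $t$ rounds.

*Proof.* Fix $\theta\in(p^\star,1)$ and let $k_0=\varepsilon\log t$. By Claim A.2(1), except with probability $O(e^{-ck_0})$, every item with at least $k_0$ samples always has empirical mean at most $(p^\star+\theta)/2$. Its index is then below $\theta$ with probability at least $1/2$.

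By Claim A.1(3), the index of an item with fewer samples falls on each side of $\theta$ with probability at least $e^{-Ck_0}$. For small $\varepsilon$, each such item is therefore played with probability at least $e^{-CKk_0}\ge t^{-1/2}$ per round. Claim A.2(2) with $w=\log t$ finishes the proof. ∎

## C Regret Analysis for MPS with Many Slots

Here $\alpha=\beta=\lambda=1$, all constants are absolute, and $N$ is large.

Slot 1 has $K=\lfloor N/(A\log N)\rfloor$ items, where $A$ is a large constant fixed in Lemma C.1. One *good* item has score $\log3$, and the other, *bad*, items have score $0$. Each remaining slot has two items, $+$ and $-$, with scores $\pm\gamma/N$, where $\gamma=0.04$. Success probabilities lie in $[0.74,0.76]$ with the good item and in $[0.49,0.51]$ without it.

Let $\mathbb P$ be the law of MPS on this instance, and $\mathbb P_0$ its law when $\gamma=0$. Put $t_0=\lfloor K\log K/20\rfloor$, so that $t_0=\Theta(N)$ and $t_0\le N$.

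**Proof of Theorem 3.2.** Fix a slot $i\ge2$. Let $E_i$ be the event that, after $N$ rounds, its item $+$ has at least $\eta N$ samples and empirical mean at most $0.6$. Lemma C.2 gives a constant $\eta>0$ with $\mathbb P_0(E_i)\ge c$.

Changing a logit by $w$ changes the Bernoulli law by at most $w^2/8$ in KL divergence. Under $\mathbb P_0$, exchanging the labels in any one binary slot preserves the law. The signs $x_t^2,\dots,x_t^N$ are therefore centered and uncorrelated. Over the first $N$ rounds, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac18\sum_{t\le N}\mathbb E_0\Big(\frac\gamma N\sum_{j\ge2}x_t^j\Big)^2\le\frac{\gamma^2}8.$$
By data processing, this divergence is at least $\mathbb P_0(E_i)\log(1/\mathbb P(E_i))-\log2$. Hence $\mathbb P(E_i)\ge c$.

By Lemma C.1(2) and Azuma–Hoeffding, with probability $1-o(1)$ the average of the first $t$ rewards is at least $0.72$ for all $t\ge N$. Suppose this bound holds at time $t$, that $E_i$ occurred, and that $+$ has not been played since round $N$. Then $-$ has empirical mean at least $0.72$ and at least $0.3t$ samples. By Claim A.1(2), $+$ is played next with probability at most $Ce^{-cN}$.

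A union bound shows that, with probability at least $c$, slot $i$ plays $-$ in every round from $N+1$ to $e^{c'N}$. Since $\mu'\ge0.18$ on the relevant interval,
$$p^\star-p(\mathbf x)\ge\frac{0.36\gamma}{N}\,\#\{i\ge2:x^i=-\}.$$
Summing over slots and rounds gives $R(T)\ge c(T-N)\ge cT/2$. ∎

### C.1 Supporting Lemmas for Theorem 3.2

**Lemma C.1.** Under either law, the following hold with probability $1-o(1)$.

1. The good item is played $O(\log N)$ times in the first $t_0$ rounds.
2. For every $t\ge N$, bad items are played in at most $t/100$ of the first $t$ rounds.

*Proof.* Call an item of slot 1 *saturated* in round $t$ if it has at least $\ell_t=\lceil C_0\log\max(t,K)\rceil$ samples. Take $C_0$ to be a large absolute constant. By Claims A.1(2) and A.2(1), with probability $1-o(1)$, saturated bad items always have index below $0.6$, and the good item has index in $(0.6,0.9)$ whenever it is saturated.

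*Part 1.* Up to round $t_0$, at least $K/2$ items have at most $(\log K)/10$ samples. Each has index above $0.9$ with probability at least $0.1^{1+(\log K)/10}\ge K^{-1/2}$. So with probability $1-o(1)$, some index exceeds $0.9$ in each of these rounds. The good item is then never played while saturated.

*Part 2.* Unsaturated bad items account for at most $K\ell_t$ plays up to round $t$. To count the others, call a round *open* if all bad indices are below $0.6$.

By Claim A.2(1), with probability $1-o(1)$ the good item always has $s\ge0.6k-\sqrt{\log K}$ successes among its $k$ samples. Its index then exceeds $0.6$ with probability at least $K^{-1/2}$. To see this, use the binomial identity in Claim A.1(5). Force the first $\lceil2\sqrt{\log K}\rceil+2$ trials to fail, or all trials if there are fewer, and require the remaining count to be at most its median.

By Claim A.2(2), with probability $1-o(1)$ the good item has at all times been played at least
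$$\frac{\#\{\text{open rounds so far}\}}{2\sqrt K}-\log K$$
times. A saturated bad item can be played only in an open round in which the good item is unsaturated. Up to round $t$, there are at most $2\sqrt K(\ell_t+\log K)+1\le K\ell_t$ such rounds.

The total is at most $2K\ell_t$. With $A=400C_0$, this is at most $t/100$ for all $t\ge N$. ∎

**Lemma C.2.** There are constants $\eta,c>0$ such that $\mathbb P_0(E_i)\ge c$.

*Proof.* Give each item $a\in\{+,-\}$ of slot $i$ its own sequence of fair bits. Its $k$-th play receives the $k$-th bit as reward, with one exception. If that bit is $0$ and slot 1 plays the good item, a fresh fair coin decides whether to raise the reward to $1$. Call such a raise a *bonus*. This construction generates $\mathbb P_0$.

Let $n_a$ and $b_a$ be the current numbers of plays and bonuses of $a$. Let $W_a(k)$ be the sum of its first $k$ bits minus $k/2$. Then
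$$s_a=n_a/2+W_a(n_a)+b_a.$$
By Lemma C.1, there are $O(\log N)$ bonuses up to round $t_0$, with probability $1-o(1)$.

*Step 1: both items get $\Omega(N)$ samples.* For any $\varepsilon_0>0$ there is $w_0$ such that, with probability at least $0.9$,
$$W_a(k)^2\le k\big(w_0+\varepsilon_0\log(N/k)\big)\quad\text{for both }a\text{ and all }1\le k\le N.\tag{3}$$
Indeed, Hoeffding's maximal inequality bounds the failure probability for one item on $k\in(N2^{-j-1},N2^{-j}]$ by $2e^{-w_0}2^{-\varepsilon_0j}$, and these bounds are summable.

Call a round *regular* if $b_a\le\sqrt{n_a}$ for both items at its start. Take $\varepsilon_0$ small and condition on bits satisfying (3). By Claim A.1(5), in a regular round each index falls on each side of $1/2$ with probability at least $c((n_a+1)/N)^{1/4}$. When $\min_an_a=k$, each item is thus played with probability at least $c\sqrt{(k+1)/N}$. Summing the waiting times gives
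$$\mathbb E_0\big[\#\{\text{regular rounds }t\le N\text{ with }\min_an_a<k\}\mid\text{bits}\big]\le C\sqrt{kN}.\tag{4}$$

Until its first play, the good item is exchangeable with the other unplayed items of slot 1. With probability $1-o(1)$ it is therefore not played in the first $N^{3/4}$ rounds, so these rounds are regular. On (3), Markov's inequality and (4) show that both counts exceed $\log^3N$ by then, except with probability $o(1)$. All rounds up to $t_0$ are then regular.

Let $\tau$ be the first time at which both counts reach $\eta N$. For a small constant $\eta$, a second application of Markov's inequality to (4) shows that, with probability at least $1/2$,
$$\tau\le t_0/2\qquad\text{and}\qquad|W_\pm(n_\pm)|\le w\sqrt N\ \text{ at time }\tau,\tag{5}$$
where $w$ is a constant.

*Step 2: the item $-$ gains a lead.* Given the history at $\tau$, the unused bits are independent and fair. Let $W'_a$ denote their centered partial sums. For any constant $L$, Donsker's theorem gives probability at least $c(L)>0$ to the event
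$$|W'_+(k)|\le\sqrt N,\qquad W'_-(k)\ge\frac{Lk}{\sqrt N}-\sqrt N\qquad\text{for all }k\le N.\tag{6}$$

From here on, we apply Claim A.2(2) with deviation $\log N$ in the filtration that reveals bits only as they are used. Its exceptional events have unconditional probability $o(1)$. We remove them from the event that (5) and (6) both hold, which has probability at least $c(L)/2$.

Between $\tau$ and $t_0$, both counts are at least $\eta N$, and
$$s_+-n_+/2\le(w+2)\sqrt N,\qquad s_--n_-/2\ge-(w+1)\sqrt N.$$
By Claim A.1(5), $-$ is played in each of these rounds with probability at least a constant independent of $L$. It thus receives at least $c_2N$ further plays by round $t_0$, where $c_2$ does not depend on $L$.

Consequently, from round $t_0$ to round $N$,
$$W_-(n_-)\ge(c_2L-w-1)\sqrt N,\qquad W_+(n_+)\le(w+1)\sqrt N.$$
Since $\eta N\le n_a\le N$, for large $L$ the empirical means satisfy
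$$\hat p_--\hat p_+\ge\frac{L'}{\sqrt N}+\frac{b_-}N-\frac{b_+}{\eta N},\qquad L'=c_2L-(w+1)(1+1/\eta).\tag{7}$$

*Step 3: bonuses preserve the lead.* Let $q_t$ be the conditional probability of playing $+$ in round $t$. Let $\Gamma_t$ be one quarter of the number of rounds in $(t_0,t]$ in which the good item is played. In such a round, bonuses for $+$ and $-$ have conditional probabilities $q_t/4$ and $(1-q_t)/4$.

Suppose $q_{t'}\le\eta/8$ for all $t'\in(t_0,t]$, a condition that is vacuous when $t=t_0$. Claim A.2(2) gives
$$b_+\le\frac{\eta\Gamma_t}4+O(\log N),\qquad b_-\ge\frac{\Gamma_t}4-\log N.$$
By (7), $\hat p_--\hat p_+\ge L'/(2\sqrt N)$. Claim A.1(2) then gives $q_{t+1}\le Ce^{-c\eta L'^2}$, which is at most $\eta/8$ once the constant $L$ is large. By induction, these bounds hold through round $N$.

Finally, $\Gamma_N\le N/4$, so
$$\hat p_+\le\frac12+o(1)+\frac{b_+}{\eta N}\le\frac12+\frac1{16}+o(1)<0.6.$$
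Thus $\mathbb P_0(E_i)\ge c(L)/2-o(1)$. ∎

## D Regret Analysis for `Slate-Credit`

For the analysis, continue the interaction past round $T$. If the first $T+1$ rewards of a block are all equal, replace $Z$ by its conditional mean given the slate and those rewards. Such a block cannot finish within the horizon, so the first $T$ rounds are unchanged.

**Proof of Theorem 4.1.** Let $M$ be the number of blocks that start within $T$ rounds. Write $\mathbf x_k$ for the slate of block $k$, and put $p_k=p(\mathbf x_k)$ and $\Delta(\mathbf x)=\sum_i\Delta_i(x^i)$. The event $\{k\le M\}$ is determined before block $k$ begins. By Lemma D.1,
$$R(T)\le\mathbb E\sum_{k\le M}\psi_k,\qquad \psi_k=\frac{p^\star-p_k}{p_k(1-p_k)}=\frac{p^\star}{p_k}\big(1-e^{-\Delta(\mathbf x_k)}\big).$$
Since $p^\star/p_k\le\kappa$ and $p^\star/p_k\le1+\psi_k$, we obtain
$$\psi_k\le\kappa\Delta(\mathbf x_k),\qquad\psi_k\le\Delta(\mathbf x_k)+\kappa\Delta(\mathbf x_k)^2.\tag{8}$$
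The first inequality and Lemma D.3 give $R(T)\le2J\kappa\sum_iR_i$.

For the second bound, Lemma D.3 and Minkowski's inequality give $\mathbb E\sum_{k\le M}\Delta(\mathbf x_k)^2\le U^2$. Every completed block contains a success and a failure, so
$$\mathbb EM-1\le\min\{p^\star T,\ (1-p^\star)T+R(T)\}\le2\dot\mu^\star T+R(T).$$
By (8) and Cauchy–Schwarz,
$$R(T)\le U\sqrt{1+2\dot\mu^\star T}+U\sqrt{R(T)}+\kappa U^2.$$
Using $U\sqrt{R(T)}\le(U^2+R(T))/2$ and $\kappa\ge1$ finishes the proof. ∎

**Proof of Corollary 4.2.** The gaps in (1) are $\Delta_i(a)/(4B)$. Within $T$ rounds, standard Thompson sampling plays an arm of gap $\varepsilon$ at most $O(\varepsilon^{-2}\log T)$ times in expectation (Agrawal and Goyal, 2013, proof of Theorem 2). Hence we may take
$$Q_i=O(B^2|\mathcal X^i|\log T),\qquad R_i=O\Big(B^2\log T\sum_{a:\Delta_i(a)>0}\frac1{\Delta_i(a)}\Big).$$

In part 2, the means (1) are linear in $(a,1)$ with a parameter of bounded norm. For such problems, OFUL with confidence parameter $1/T$ has expected sum of squared gaps $O(d^2\log^2T)$ (Abbasi-Yadkori et al., 2011, proof of Theorem 3). So $Q_i=O(B^2d^2\log^2T)$. Substituting these values into Theorem 4.1 gives all the claims. ∎

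### D.1 Supporting Lemmas for Theorem 4.1

**Lemma D.1.** A block whose slate has success probability $p$ has expected length at most $1/(p(1-p))$. Moreover, $\mathbb EZ=\log\frac p{1-p}$ and $|Z|\le B$.

*Proof.* Let $L_1$ and $L_0$ be the numbers of initial ones and initial zeros. Exactly one of them is positive. The block has length $L_1+L_0+1$, with mean
$$\frac p{1-p}+\frac{1-p}p+1=\frac1{p(1-p)}-1.$$
Before the replacement, $Z=H_{L_1}-H_{L_0}$. We have
$$\mathbb EH_{L_1}=\sum_{k\ge1}\frac{p^k}k=-\log(1-p),\qquad\mathbb EH_{L_0}=-\log p,$$
and the replacement preserves the mean. If the initial run has length at most $T$, then $|Z|\le1+\log T$. Otherwise, Jensen's inequality gives $|Z|\le1+\log(T+1+e^S)\le B$. ∎

**Lemma D.2.** Given the history before an epoch $e\ge1$, the copy of $\mathcal A_i$ in that epoch faces the bandit (1). The offset $b$ is the average score of slot $i$'s proposals in epoch $e-1$.

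*Proof.* Condition on the past and on all proposals and references for the current block. The sign $\sigma$ of slot $i$ is independent of the items held by the other slots. By Lemma D.1,
$$\mathbb E[\sigma Z]=\mathbb E[\sigma z(\mathbf x)]=\tfrac12\big(\phi_i(a)-\phi_i(a')\big).$$
Now average over the references. Given the entire past and the proposal $a$, the bit in Step 6 has mean (1). This determines its conditional law. ∎

**Lemma D.3.** For every slot $i$,
$$\mathbb E\sum_{k\le M}\Delta_i(x_k^i)\le2JR_i,\qquad\mathbb E\sum_{k\le M}\Delta_i(x_k^i)^2\le2JQ_i.$$

*Proof.* Epoch $e$ can start within the horizon only if $2^e\le T$, so at most $J$ epochs matter. Let $P_e$ be the expected sum of the gaps of all proposals in epoch $e$, counted as zero if that epoch starts after round $T$. By Lemma D.2, $P_e\le R_i$. This also holds for $e=0$, whose only proposal precedes any feedback.

Each block holds its proposal or its reference with equal probability, and epoch $e$ has twice as many blocks as epoch $e-1$. The held items therefore contribute at most $\frac12P_e+P_{e-1}$ in epoch $e\ge1$, and $P_0$ in epoch $0$. Summing over epochs proves the first inequality. The same argument with squared gaps proves the second. ∎
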